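# INTEGRAL TESTS BEYOND THE LAW OF THE ITERATED LOGARITHM: STRONG APPROXIMATION OF WEIGHTED EMPIRICAL PROCESSES AND VECTOR BALANCING

Claude

*Autonomous unpublished manuscript*

Key words and phrases: discrepancy, integral test, Kiefer process, order statistic, strong approximation, weighted empirical process.

## 1. INTRODUCTION AND MAIN RESULTS

Consider independent observations $X_1,X_2,\dots$ from the uniform distribution on $[0,1]^d$, $d\in\mathbb N$, with empirical distribution functions $F_n$. Put $|t|=t_1\cdots t_d$ and, for $0\le\alpha<1$,

$$b_n=n^{1-\alpha}\,(2\log\log(n\vee16))^{\alpha}.\tag{1.1}$$

Write $Q_\tau$ for the class of measurable $q:[0,1]\to[0,\infty)$ which have a positive infimum on each interval $[\delta,1]$, $\delta>0$, and for which $q(\sigma)/\sigma^\tau$ is non-increasing for small $\sigma>0$.

Einmahl and Mason [9] found that for $0\le\alpha\le1/2$ and $q\in Q_{1-\alpha}$ one integral test decides the almost sure behaviour of $n(F_n(t)-|t|)/(b_nq(|t|))$. It gives the weighted Glivenko-Cantelli theorem at $\alpha=0$ and the functional law of the iterated logarithm at $\alpha=1/2$. For $d=1$ they gave a second test, for the process cut off below the $k$-th order statistic. Their two integrals are the cases $k=1$ and $d=1$ of

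$$J_{d,k,\alpha}(q)=\int_0^{e^{-e}}\frac{\sigma^{k-1}(\log(1/\sigma))^{d-1}}{q(\sigma)^{k/(1-\alpha)}(\log\log(1/\sigma))^{k\alpha/(1-\alpha)}}\,d\sigma .\tag{1.2}$$

This scale of strong laws stops at $\alpha=1/2$, where the Gaussian fluctuations take over. The integral, however, makes sense for all $\alpha<1$. We show that, once the Gaussian fluctuations are subtracted, the same test is necessary and sufficient on the whole missing half of the scale, in every dimension. We then determine how far the scale extends for an arbitrary countable index class.

By a Kiefer process we mean $K(n,t)=B_1(t)+\dots+B_n(t)$, where the $B_i$ are independent, continuous, centred Gaussian processes with covariance $|s\wedge t|-|s||t|$. Set

$$\Delta_n(t)=n(F_n(t)-|t|)-K(n,t),$$

and let $0/0=\sup\emptyset=0$.

**THEOREM 1.** Let $d\in\mathbb N$. The $X_i$ and a Kiefer process can be constructed on one probability space so that, for all $\alpha\in(1/2,1)$, $k\in\mathbb N$ and $q\in Q_{1-\alpha}$ with $J_{d,k,\alpha}(q)<\infty$,

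$$\lim_{n\to\infty}\ \sup_{t:\,nF_n(t)\ge k}\frac{|\Delta_n(t)|}{b_n\,q(|t|)}=0\quad\text{a.s.}\tag{1.3}$$

For $k=1$ the supremum may be taken over all of $[0,1]^d$. If instead $J_{d,k,\alpha}(q)=\infty$, then for every joint construction the limsup of the supremum in (1.3) is almost surely infinite.

For $k=1$ the test is in essence a moment condition on a single weighted observation. So we ask, for general index classes, up to which $\alpha$ such a condition is the only obstacle. The answer is combinatorial.

Let $T$ be countable and put $\|x\|=\sup_{t\in T}|x(t)|$ for $x\in\mathbb R^T$. This setting includes all separable Banach spaces. For a non-empty set $V$ of unit vectors define

$$\operatorname{hd}(v_1,\dots,v_n)=\max_{I\subset\{1,\dots,n\}}\ \min_{\varepsilon_i=\pm1}\Big\|\sum_{i\in I}\varepsilon_iv_i\Big\|,\qquad \operatorname{disc}_V(n)=\sup_{v_1,\dots,v_n\in V}\operatorname{hd}(v_1,\dots,v_n),$$

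$$\beta(V)=\inf\{\beta>0:\operatorname{disc}_V(n)=O(n^\beta)\}.$$

A random vector $\xi=(\xi(t))_{t\in T}$ has *directions in* $V$ if $\|\xi\|<\infty$ and $\xi/\|\xi\|\in V$ whenever $\xi\ne0$. For independent $\xi_i$ with square integrable coordinates write

$$S_n=\sum_{i\le n}(\xi_i-E\xi_i),\qquad W_n=\sum_{i\le n}G_i,$$

where the $G_i$ are independent centred Gaussian vectors and $G_i$ has the covariance of $\xi_i$. A *construction* is a joint realization of the sequences $(\xi_i)$ and $(G_i)$.

**THEOREM 2.** Let $\alpha\in(1/2,1)$, and let $(b_n)$ be any positive non-decreasing sequence that is regularly varying with index $1-\alpha$. Let the $\xi_i$ be independent copies of $\xi$.

(i) Suppose $\alpha<1-\beta(V)$. Let $\xi$ have directions in $V$, square integrable coordinates and $\|E\xi\|<\infty$. Then there is a construction with

$$\|S_n-W_n\|=o(b_n)\quad\text{a.s.}\tag{1.4}$$

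if and only if $\sum_nP(\|\xi\|>b_n)<\infty$. If the series diverges, then $\limsup\|S_n-W_n\|/b_n=\infty$ a.s. for every construction.

(ii) Suppose $\alpha>1-\beta(V)$. Then there is a discrete $\xi$ with values in $V$, hence bounded, such that no construction gives $\|S_n-W_n\|=O_P(b_n)$.

For $b_n=n^{1/p}$ the condition in (i) is $E\|\xi\|^p<\infty$. The positive parts of both theorems come from the following inequality, in which the summands need not be identically distributed.

**THEOREM 3.** Let $2<p<1/\beta(V)$, where $1/0=\infty$. If $\xi_1,\dots,\xi_n$ are independent, have directions in $V$ and satisfy $E\|\xi_i\|^p<\infty$, then there is a construction with

$$E\max_{m\le n}\|S_m-W_m\|^p\le C(p,V)\sum_{i\le n}E\|\xi_i\|^p .\tag{1.5}$$

We give two corollaries. The first allows arbitrary distributions and drops all monotonicity of the weight.

Let $\mathcal C$ be a countable class of measurable sets in a probability space with law $P$, and let $P_n$ be the empirical measure. Write $\beta(\mathcal C)$ for the exponent of the set of non-zero vectors $(1_C(x))_{C\in\mathcal C}$. This is the usual exponent of combinatorial discrepancy; see Matoušek [17]. It equals $0$ for quadrants and rectangles in $\mathbb R^d$ and $1/2-1/(2d)$ for half-spaces (all taken with rational parameters). It is less than $1/2$ for every Vapnik-Červonenkis class.

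**COROLLARY 1.** Let $\alpha$ and $(b_n)$ be as in Theorem 2. Let $w:\mathcal C\to(0,\infty)$ have a finite envelope $\bar w(x)=\sup_{C\ni x}w(C)$ and satisfy $\sup_Cw(C)P(C)<\infty$. If $\alpha<1-\beta(\mathcal C)$, then a construction of independent $P$-Brownian bridges $B_i$ with

$$\sup_{C\in\mathcal C}w(C)\Big|n(P_n(C)-P(C))-\sum_{i\le n}B_i(C)\Big|=o(b_n)\quad\text{a.s.}$$

exists if and only if $\sum_nP(\bar w>b_n)<\infty$. If $\alpha>1-\beta(\mathcal C)$, there is a discrete $P$ for which none exists even with $w\equiv1$.

The second corollary concerns the Cramér-von Mises-type statistics of [9]. Here two obstacles compete: the extreme observations, and the fact that $nF_n$ is an integer.

**COROLLARY 2.** Let $d\in\mathbb N$, $\alpha\in(1/2,1)$, $r>0$, and let $b_n$ be given by (1.1). Put

$$q(\sigma)=\sigma^{1-\alpha+1/r}(\log(e/\sigma))^\nu,\qquad \nu_0=\max\{d(1-\alpha),\,(d-1)/r\}.$$

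If $\nu>\nu_0$, then for the construction of Theorem 1

$$\Omega_n:=\int_{[0,1]^d}\Big(\frac{|\Delta_n(t)|}{b_nq(|t|)}\Big)^rdt\to0\quad\text{a.s.}$$

If $\nu<\nu_0$, then $\limsup\Omega_n=\infty$ a.s. for every construction.

Some remarks on earlier work follow. The proofs are in section 2.

**Remark 1.** For $d=1$ and $q\equiv1$, Komlós, Major and Tusnády [13] obtained $\sup_t|\Delta_n(t)|=O(\log^2n)$. The weighted approximations of Csörgő, Csörgő, Horváth and Mason [5] and of Mason and van Zwet [15] are one-dimensional and treat each $n$ separately. For $d\ge2$ the best published rate for a Kiefer process that we know of is $n^{1/3}$ times a power of $\log n$, without weights (Massart [16] for $d=2$; Dedecker, Merlevède and Rio [8]). That rate corresponds to $\alpha<2/3$. For general classes see also Rio [19], Berthet and Mason [3] and Cattaneo and Yu [4].

**Remark 2.** For real variables, Theorem 2(i) with $b_n=n^{1/p}$ is due to Komlós, Major and Tusnády [13] and Major [14], and Theorem 3 is due to Sakhanenko [20]. For finite dimension see U. Einmahl [10], and for rates in Hilbert space see Götze and Zaitsev [12]. None of these results is used below. That discrepancy limits Gaussian approximation was discovered by Beck [2], for uniform samples and particular geometric classes.

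**Remark 3.** For $p<2$ no Gaussian term is needed. In that range de Acosta [7] showed that a $p$-th moment gives $\|S_n\|=o(n^{1/p})$ a.s. for all laws exactly in the spaces of type $p$. The exponent $\beta(V)$ is a form of Pisier's infratype [18]. Unlike type, it can express an order $p>2$, and Theorem 2 continues this theory into that range.

**Remark 4.** Coupling two martingales through the square roots of their covariance rates is an idea of Eldan, Mikulincer and Zhai [11]. Repeated halving of a sample is a familiar device in discrepancy theory. We combine these with the factorization theorem of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [6]. The logarithms lost in these steps are absorbed before any moments are taken, which is why the final conditions are exact.

**Remark 5.** The boundary cases $\alpha=1-\beta(V)$ in Theorem 2 and $\nu=\nu_0$ in Corollary 2 are not decided here. The threshold in Theorem 2 concerns all laws with directions in $V$; an individual law may do better.

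## 2. PROOFS

Throughout, $\ell_n=\log(n+2)$ and $\gamma=1-\alpha$. The vector $g=(g_i)$ is standard Gaussian, and in probabilistic statements the $\varepsilon_i$ are independent symmetric signs. We write $N(\Gamma)$ for the centred Gaussian law with covariance $\Gamma$. The constants $c,C$ may change from line to line.

For vectors $v_1,\dots,v_n$ in a normed space let $\lambda(v_1,\dots,v_n)$ be the infimum of $E\|Ug\|$ over all linear maps $U$, defined on a Euclidean space, such that $v_i=Uh_i$ for some $h_i$ with $\|h_i\|_2\le1$. We need three known results.

**FACT 1.** (Banaszczyk [1] for the first inequality; [6] for the second.) There is an absolute constant $C$ such that any $n$ vectors in any normed space satisfy
$$\operatorname{hd}\le C\lambda\qquad\text{and}\qquad\lambda\le C\ell_n^{\,C}\operatorname{hd}.$$

**FACT 2.** (Tropp [21].) Let $Y_i$ be independent centred symmetric $N\times N$ matrices with $\|Y_i\|_{op}\le R$ and $\|\sum EY_i^2\|_{op}\le\sigma^2$. Then
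$$P\Big(\Big\|\sum Y_i\Big\|_{op}\ge x\Big)\le2N\exp\big(-x^2/(2\sigma^2+2Rx/3)\big).$$

**FACT 3.** (See Villani [22].) For laws on a finite-dimensional normed space let $\mathcal W$ be the infimum of $(E\|Y-Y'\|^p)^{1/p}$ over all couplings. Then $\mathcal W$ is a metric on the laws with a $p$-th moment, it is subadditive over independent sums, and $\mathcal W^p$ is jointly convex under mixtures. On Polish spaces, two couplings with a common marginal can be glued along it.

We also use the standard properties of Gaussian norms. They have Gaussian tails, and

$$(E\|UHg\|^p)^{1/p}\le C_p\|H\|_{op}\,E\|Ug\|.\tag{2.1}$$

**PROOF OF THEOREM 3.** We prove this theorem first, using three propositions. The first shows that a time parameter does not increase the exponent.

**PROPOSITION 1.** Let $V^*$ consist of the vectors $(1\{a\le m\}v(t))_{(m,t)\in\mathbb N\times T}$ with $a\in\mathbb N$ and $v\in V$. Then $\beta(V^*)\le\beta(V)$.

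PROOF. Take $n$ elements $v_i^*$, given by pairs $(a_i,v_i)$ with $a_1\le\dots\le a_n$. Since $\|\sum c_iv_i^*\|\le\max_m\|\sum_{i\le m}c_iv_i\|$, we may suppose $a_i=i$. Write $v_i=Uh_i$ with $\|h_i\|_2\le1$.

Let $L=\lceil\log_2n\rceil+1$ and let $\mathcal D$ be the family of dyadic subintervals of $\{1,\dots,2^{L-1}\}$. Let $\mathcal D_m$ be a partition of $\{1,\dots,m\wedge n\}$ into at most $L$ of them. Put

$$h_i^*=L^{-1/2}(1\{i\in I\}h_i)_{I\in\mathcal D},\qquad (U^*z)(m,\cdot)=L^{1/2}\,U\sum_{I\in\mathcal D_m}z_I .$$

Then $\|h_i^*\|_2\le1$ and $U^*h_i^*=v_i^*$. There are at most $n$ different vectors $(U^*g)(m,\cdot)$, each distributed as $Ug$ times a factor of at most $L$. Hence $E\|U^*g\|\le CL\ell_n^{1/2}E\|Ug\|$. Now apply both parts of Fact 1. □

**PROPOSITION 2.** Let $h_1,\dots,h_n\in\mathbb R^N$, where $N\le n$ and $\|h_i\|_2\le1$. Let $\delta_i$ be independent Bernoulli variables with mean $\theta\in[0,1]$. Put $A=\sum\delta_i\,h_i\otimes h_i$ and $\bar A=EA$. Then for every $r\ge1$

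$$\big(E\|A^{1/2}-\bar A^{1/2}\|_{op}^r\big)^{1/r}\le C_r\,\ell_n^{3/2}.$$

PROOF. With $R_s=(\bar A+s)^{-1}-(A+s)^{-1}$ we have

$$A^{1/2}-\bar A^{1/2}=\frac1\pi\int_0^\infty s^{1/2}R_s\,ds.\tag{2.2}$$

Since $\|R_s\|_{op}\le\min(1/s,\,n/s^2)$, the ranges $s\le1$ and $s\ge n^2$ contribute at most a constant.

For the remaining $s$ put $y_i=(\bar A+s)^{-1/2}h_i$ and $Y=\sum(\delta_i-\theta)\,y_i\otimes y_i$. Then

$$R_s=(\bar A+s)^{-1/2}\big(1-(1+Y)^{-1}\big)(\bar A+s)^{-1/2}.$$

This gives $\|R_s\|_{op}\le2\|Y\|_{op}/s$ when $\|Y\|_{op}\le1/2$. In all cases, therefore, $\|R_s\|_{op}\le s^{-1}\min(1,2\|Y\|_{op})$.

We have $\|y_i\|_2^2\le1/s$ and $\|\theta\sum y_i\otimes y_i\|_{op}\le1$. So Fact 2 applies with $R=\sigma^2=1/s$, and gives $P(\|Y\|_{op}\ge x)\le2ne^{-sx^2/3}$ for $0<x\le1/2$. Consequently $(E\|R_s\|_{op}^r)^{1/r}\le C_r\ell_n^{1/2}s^{-3/2}$. Insert this in (2.2) for $1\le s\le n^2$. □

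Call $a$ a *size* of the vector $x$ if $x=rv-r'v'$ with $v,v'\in V$, $r,r'\ge0$ and $r+r'\le a$.

**PROPOSITION 3.** Let $T$ be finite and $p>2$. Let $V$ lie in the unit ball and satisfy $\operatorname{disc}_V(n)\le c_0n^\beta$ for all $n$, where $0<\beta<1/p$. If $x_1,\dots,x_n$ have sizes $a_1,\dots,a_n$, then

$$\mathcal W^p\Big(\sum\varepsilon_ix_i,\ \sum g_ix_i\Big)\le C\sum a_i^p,\tag{2.3}$$

$$E\,\mathcal W^p\Big(N\big(\textstyle\sum(1+\varepsilon_i)\,x_i\otimes x_i\big),\ N\big(\sum x_i\otimes x_i\big)\Big)\le C\displaystyle\sum a_i^p,\tag{2.4}$$

where $C$ depends only on $p$, $\beta$ and $c_0$.

PROOF. Suppose first that all $a_i\le1$. Fact 1, applied to the $2n$ elements of $V$ involved, gives $x_i=Uh_i$ with $\|h_i\|_2\le1$ and $E\|Ug\|\le Cn^\beta\ell_n^C$. Restricting $U$ to the span of the $h_i$, we may take $h_i\in\mathbb R^N$ with $N\le n$. We claim that the $p$-th roots of both left-hand sides are at most $C\ell_n^4E\|Ug\|$.

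For (2.4), take $\delta_i=(1+\varepsilon_i)/2$ and couple $\sqrt2\,UA^{1/2}g$ with $\sqrt2\,U\bar A^{1/2}g$. The claim follows from (2.1) and Proposition 2.

For (2.3), write $\varepsilon_i=\omega_i(\tau_i)$, where the $\omega_i$ are independent Brownian motions and $\tau_i$ is the exit time of $\omega_i$ from $(-1,1)$. Thus $E\tau_i=1$ and $P(\tau_i>u)\le Ce^{-u}$. The martingale $\sum\omega_i(u\wedge\tau_i)h_i$ has covariance rate $A_u=\sum1\{\tau_i>u\}\,h_i\otimes h_i$. On an enlarged space there is therefore a Brownian motion $B$ in $\mathbb R^N$ with

$$\sum\varepsilon_ih_i=\int_0^\infty A_u^{1/2}\,dB_u .$$

The vector $\int_0^\infty(EA_u)^{1/2}dB_u$ has the law of $\sum g_ih_i$. The difference of the two integrals is $M=\int_0^\infty H_u\,dB_u$, where $H_u=A_u^{1/2}-(EA_u)^{1/2}$.

Put $\kappa_u=\|H_u\|_{op}$ and $\Theta=\int_0^\infty\kappa_u^2\,du$. Besides Proposition 2 we have the crude bound
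$$\kappa_u\le\sqrt n\,\big(1\{\max_i\tau_i>u\}+P(\tau_1>u)^{1/2}\big).$$
Minkowski's inequality gives

$$\|\Theta\|_{L^{2p}}\le C\int_0^\infty\min\big(\ell_n^3,\ n^2e^{-u/(2p)}\big)\,du\le C\ell_n^4.\tag{2.5}$$

Let $M'=\int_0^\infty(\kappa_u^2-H_u^2)^{1/2}\,dB'_u$, with $B'$ an independent Brownian motion. The martingales with terminal values $M\pm M'$ have covariance rate $\kappa_u^2$ times the identity. By the time change theorem, $M\pm M'=Z^\pm(\Theta)$ for Brownian motions $Z^\pm$ in $\mathbb R^N$. Doob's inequality on the intervals $[0,2^j]$, together with (2.1), gives

$$\Big\|\sup_{u\ge0}\frac{\|UZ^\pm(u)\|}{1+u}\Big\|_{L^{2p}}\le C\,E\|Ug\|.$$

Since $2M=Z^+(\Theta)+Z^-(\Theta)$, the Cauchy-Schwarz inequality and (2.5) yield $(E\|UM\|^p)^{1/p}\le C\ell_n^4E\|Ug\|$. This proves the claim.

Fix $\beta'\in(\beta,1/p)$. By the claim and homogeneity, both $p$-th roots are at most $Cn^{\beta'}\max_ia_i$.

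In general, order the sizes decreasingly and split the indices into the groups $2^l\le i<2^{l+1}$. Group $l$ has at most $2^l$ members, of size at most $2^{-l/p}(\sum a_i^p)^{1/p}$. By subadditivity the bounds for the groups can be added, and $\sum_l2^{l(\beta'-1/p)}<\infty$. □

We now prove (1.5), beginning with two reductions.

It suffices to couple $S_n$ with $W_n$. Indeed, by Proposition 1 such a result applies to the vectors $(1\{i\le m\}\xi_i(t))_{m,t}$. Their sum records all partial sums, and its Gaussian counterpart has the law of the path $(W_{m\wedge n})_m$.

It also suffices to treat finitely many coordinates, with constants that do not depend on their number. For the couplings of two given laws on $\mathbb R^T$ form a weakly compact set, and the bound passes to a weak limit by lower semicontinuity and monotone convergence. Restricting coordinates does not increase $\operatorname{disc}_V$. We keep $\Lambda=(\sum E\|\xi_i\|^p)^{1/p}$, computed with the original norms.

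*Step 1.* Let $(Z_i,a_i)$ be finitely many independent pairs, where $a_i$ is a size of $Z_i$ and $Ea_i^p<\infty$. We show that

$$E\,\mathcal W^p\Big(\mathcal L\big(\textstyle\sum\varepsilon_iZ_i\,\big|\,Z\big),\ N\big(\sum EZ_i\otimes Z_i\big)\Big)\le C\displaystyle\sum Ea_i^p.\tag{2.6}$$

Take independent copies $Z_{il}$ of $Z_i$, with $Z_{i1}=Z_i$, and put
$$\Gamma_j=2^{-j}\sum_i\sum_{l\le2^j}Z_{il}\otimes Z_{il}.$$
By (2.3), the conditional law in (2.6) may be replaced by $N(\Gamma_0)$.

For $l\le2^{j-1}$, pair $Z=Z_{il}$ with $Z'=Z_{i,l+2^{j-1}}$, and interchange the members of each pair independently with probability $1/2$. This preserves the law of the array and the value of $\Gamma_j$. It turns $\Gamma_{j-1}$ into

$$2^{-j}\sum_{\text{pairs}}\big((1+\varepsilon)\,Z\otimes Z+(1-\varepsilon)\,Z'\otimes Z'\big).$$

Two conditional applications of (2.4) give

$$\big\|\mathcal W(N(\Gamma_{j-1}),N(\Gamma_j))\big\|_{L^p}\le C\,2^{-j/2+j/p}\Big(\sum Ea_i^p\Big)^{1/p}.$$

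This is summable because $p>2$. Since $\Gamma_j\to\sum EZ_i\otimes Z_i$ a.s., (2.6) follows.

*Step 2.* Take independent copies $\xi_{il}$ of $\xi_i$ and put
$$M_j=2^{-j}\sum_i\sum_{l\le2^j}(\xi_{il}-E\xi_i).$$
Then $M_0$ has the law of $S_n$, and $M_j\to0$ in $L^p$. Choosing at random one member of each pair $(\xi_{i,2l-1},\xi_{i,2l})$ shows that $M_{j-1}$ has the law of

$$M_j+2^{-j}\sum_i\sum_{l\le2^{j-1}}\varepsilon_{il}\,(\xi_{i,2l-1}-\xi_{i,2l}).$$

The differences are independent and have sizes $\|\xi_{i,2l-1}\|+\|\xi_{i,2l}\|$. Their second moment matrices add up to $2^j\operatorname{Cov}S_n$. Let $G$ be a copy of $W_n$ independent of everything else. Conditioning on the $\xi_{il}$ and using (2.6) and Fact 3, we obtain

$$\mathcal W(M_{j-1},\ M_j+2^{-j/2}G)\le C\,2^{-j+j/p}\Lambda .$$

Adding an independent Gaussian vector to both arguments gives

$$\mathcal W\big(M_{j-1}+(1-2^{1-j})^{1/2}G,\ M_j+(1-2^{-j})^{1/2}G\big)\le C\,2^{-j+j/p}\Lambda .$$

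Summation over $j\ge1$ yields $\mathcal W(S_n,W_n)\le C\Lambda$. □

**PROOF OF THEOREM 2.** Each of the two parts needs one more proposition.

**PROPOSITION 4.** If $\beta(V)<1/2$ and the independent $\xi_i$ have directions in $V$, then $E\|W_n\|\le C(V)\,(\sum_{i\le n}E\|\xi_i\|^2)^{1/2}$.

PROOF. We may restrict to finitely many coordinates. Fix $p\in(2,1/\beta(V))$. Let $\Phi(n)$ be the supremum of $E\|\sum g_iv_i\|$ over families of at most $n$ elements of $V$.

With probability at least $1/2$, at most half of the signs in (2.4) are positive. So there is such a choice of signs for which the distance in (2.4), with $x_i=v_i$, is at most $Cn^{1/p}$. It follows that
$$\Phi(2^j)\le\sqrt2\,\Phi(2^{j-1})+C2^{j/p},$$
whence $\Phi(n)\le C\sqrt n$.

Thus $N(\Gamma)$ has mean norm at most $C$ if $\Gamma$ is an average of matrices $v\otimes v$ with $v\in V$. By continuity the same holds on their closed convex hull. This hull contains $\sum E\xi_i\otimes\xi_i/\sum E\|\xi_i\|^2$, and $\sum E\xi_i\otimes\xi_i$ dominates $\operatorname{Cov}W_n$. □

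*Part (i).* Put $R=\|\xi\|$ and assume $\sum P(R>b_n)<\infty$. Choose $p$ with $1/\gamma<p<1/\beta(V)$. Since $2\gamma<1<p\gamma$, Karamata's theorem gives

$$\sum_{i:\,b_i\ge x}(x/b_i)^p+\sum_{i:\,b_i<x}(x/b_i)^2\le C\,(1+\#\{i:b_i<x\}).$$

With $\xi_i'=\xi_i1\{\|\xi_i\|\le b_i\}$ and $\xi_i''=\xi_i-\xi_i'$ we get

$$\sum_ib_i^{-p}E\|\xi_i'\|^p<\infty,\qquad\sum_ib_i^{-2}E\|\xi_i''\|^2<\infty.\tag{2.7}$$

Apply Theorem 3 to the $\xi_i'$, independently on the blocks $2^{j-1}<i\le2^j$, and call the Gaussian vectors $G_i'$. By the first series in (2.7), the maximal error on block $j$ is $o(b_{2^j})$ a.s. Since $\sum_{l\le j}b_{2^l}=O(b_{2^j})$,

$$\Big\|\sum_{i\le n}(\xi_i'-E\xi_i'-G_i')\Big\|=o(b_n)\quad\text{a.s.}$$

By gluing, adjoin the $\xi_i$ themselves. Adjoin also vectors $G_i''$ such that the pairs $(G_i',G_i'')$ are independent and centred Gaussian, with the covariance of $(\xi_i',\xi_i'')$. Put $G_i=G_i'+G_i''$.

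Almost surely $\xi_i''=0$ for large $i$. The second series in (2.7) dominates $\sum E\|\xi_i''\|/b_i$. By Proposition 4 and Lévy's inequality, it also makes $\sum G_i''/b_i$ converge in norm a.s. Kronecker's lemma now gives (1.4).

If $\sum P(R>b_n)=\infty$, regular variation and the Borel-Cantelli lemma give $\limsup\|\xi_n-E\xi\|/b_n=\infty$ a.s. By the Gaussian zero-one law there are two cases. If $\|G_1\|=\infty$ a.s., then $\|S_n-W_n\|=\infty$ a.s. for all $n$. Otherwise $\|G_1\|$ has all moments, so $\|G_n\|=o(b_n)$ a.s., and the assertion follows by considering the increments of $S_n-W_n$.

**PROPOSITION 5.** Let $\|\cdot\|$ be any seminorm, let $\|v_i\|\le1$ for $i\le n$, and let $D>0$ and $\kappa\ge1$. Suppose that for each non-empty $I\subset\{1,\dots,n\}$ there is a $c\in[-1,1]^I$ with $\sum c_i^2\ge\#I/\kappa$ and $\|\sum c_iv_i\|\le D$. Then
$$\operatorname{hd}(v_1,\dots,v_n)\le2+C\kappa D\,\ell_n^2.$$

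PROOF. The hypothesis passes to subfamilies, so it suffices to find signs for the whole family. Put $s(x)=\sum(1-x_i^2)$ and $L=\lceil\log_2n\rceil+1$. Let $x$ minimize

$$13L\kappa D\,\log(1+s(x))+\Big\|\sum x_iv_i\Big\|$$

over $[-1,1]^n$, and suppose that $s=s(x)>2$.

The terms $1-x_i^2\le1/n$ contribute less than $s/2$ to $s$. So for some $\rho\in\{2^{-1},\dots,2^{-L}\}$ the set $I=\{i:\rho<1-x_i^2\le2\rho\}$ satisfies $\rho\,\#I\ge s/(4L)$. Take $c$ for this $I$, extended by zero. Both points $x\pm\rho c/2$ lie in the cube. At one of them $s$ is smaller by at least
$$\rho^2\sum c_i^2/4\ge\rho s/(16L\kappa),$$
so $\log(1+s)$ is smaller by at least $\rho/(24L\kappa)$. The seminorm is larger by at most $\rho D/2$. This contradicts minimality.

Hence $s(x)\le2$, and rounding $x$ to signs costs at most $\sum(1-|x_i|)\le2$. Comparison with the point $0$ gives $\|\sum x_iv_i\|\le13L\kappa D\log(1+n)$. □

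*Part (ii).* For a finite-dimensional space $\mathcal E$ of bounded vectors put $\|x\|_{\mathcal E}=\operatorname{dist}(x,\mathcal E)$. We first check that $V$ has the same exponent $\beta(V)$ in this seminorm. Let $\Pi$ be a bounded projection onto $\mathcal E$. Then $\|x-\Pi x\|\le C\|x\|_{\mathcal E}$, and $\lambda(\Pi v_1,\dots,\Pi v_n)$ is bounded independently of $n$. Direct sums show that $\lambda((x_i+y_i)_i)\le\sqrt2\,(\lambda((x_i)_i)+\lambda((y_i)_i))$. By Fact 1, $\operatorname{hd}\le C(\mathcal E)(1+\ell_n^C\operatorname{hd}_{\mathcal E})$, as required.

Fix $\gamma'\in(\gamma,\beta(V))$. By Proposition 5, for each $\mathcal E$ there are arbitrarily large $n$ and families $v_1,\dots,v_m\in V$, $1\le m\le n$, such that

$$\Big\|\sum c_iv_i\Big\|_{\mathcal E}>n^{\gamma'}\quad\text{whenever } c\in[-1,1]^m\text{ and }\sum c_i^2\ge m/\ell_n^4.\tag{2.8}$$

We choose such families inductively, starting with any $v_0\in V$ and $N_0=1$. At stage $j$, let $\mathcal E_j$ be spanned by $v_0$ and all earlier families, and put $w_j=2^{-j}/(200N_{j-1})$. Choose a family of $m_j\le n_j$ vectors satisfying (2.8) for $\mathcal E_j$, with $n_j\ge j$ so large that $n_j^{\gamma'}\ge j\,b_{4n_j/w_j}$. Put $N_j=m_j/w_j$, an integer larger than $N_{j-1}$.

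Let $\xi$ select each member of family $j$ with probability $1/N_j$, and $v_0$ with the remaining probability.

Fix a large $j$ and drop it from the notation. Let $S_N$ and $S'_{4N}$ be centred sums of $N$ and $4N$ copies of $\xi$, coupled in any way. By gluing we may assume that the underlying selections are defined as well. Let $z_i$ and $z_i'$ count how often the two samples select member $i$ of family $j$, and put $c_i=z_i'-2z_i-2$. We use three estimates.

First, the later families have total mass at most $1/(200N)$. With probability at least $39/40$ neither sample selects from them, and then
$$\|S'_{4N}-2S_N\|\ge\Big\|\sum c_iv_i\Big\|_{\mathcal E}-1.$$

Second, $c_i$ is odd exactly when $z_i'$ is, which has probability $(1-(1-2/N)^{4N})/2>0.49$. Hence, with probability at least $0.32$, at least $m/4$ of the $c_i$ are odd.

Third, $z_i$ and $z_i'$ are binomial with means $1$ and $4$. So $\max_i|c_i|\le\ell_n^2/2$ with probability tending to one as $j\to\infty$.

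When all three events occur, (2.8) applies to $2c/\ell_n^2$. For large $j$ and every coupling, therefore,

$$P\big(\|S'_{4N}-2S_N\|\ge j\,b_{4N}\big)\ge1/4.\tag{2.9}$$

Suppose some construction had $\|S_n-W_n\|=O_P(b_n)$. Since $W_{4N}$ and $2W_N$ have the same law, we could glue along them to obtain couplings with $\|S'_{4N}-2S_N\|=O_P(b_{4N})$. This contradicts (2.9). □

**PROOF OF COROLLARY 1.** The vector $(w(C)1_C(x))_{C\in\mathcal C}$ has norm $\bar w(x)$. Let $V_w$ be the set of directions of these vectors, and take points with $0<\bar w(x_1)\le\dots\le\bar w(x_n)$. We have

$$w(C)1_C(x_i)/\bar w(x_i)=\min\{1,\,w(C)/\bar w(x_i)\}\,1_C(x_i),$$

and the minimum is non-increasing in $i$. Summation by parts bounds the norm of a linear combination of these directions, with coefficients $c_i$, by $\max_m\sup_C|\sum_{i\le m}c_i1_C(x_i)|$. Proposition 1 now gives

$$\beta(V_w)\le\beta(\mathcal C).\tag{2.10}$$

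Both assertions follow from Theorem 2. □

**PROOF OF THEOREM 1.** The construction is provided by the next proposition. It does not involve $\alpha$, $k$ or $q$.

**PROPOSITION 6.** There is a construction such that, almost surely, for every $\varepsilon>0$,

$$\sup_{n\ge1}\ \sup_{t\in[0,1]^d}\frac{|\Delta_n(t)|}{((1+n|t|)\,\ell_n)^\varepsilon}<\infty .$$

PROOF. By right continuity it suffices to consider rational $t$. For $j\ge2$ put $p_j=(d+1)j$ and

$$\xi_i^{(j)}(n,t)=((1+n|t|)\ell_n)^{-1/j}\,1\{i\le n,\ X_i\le t\}.$$

These are weighted indicators of quadrants in dimension $d+1$. Quadrants have exponent $0$, as one also sees by applying Proposition 1 repeatedly to $V=\{1\}$. By (2.10), Theorem 3 applies with $p=p_j$.

The density of $|X_i|$ is $(\log(1/\sigma))^{d-1}/(d-1)!$. Therefore

$$E\|\xi_i^{(j)}\|^{p_j}\le\ell_i^{-d-1}E(1+i|X_i|)^{-2}\le C/(i\,\ell_i^2),$$

which is summable in $i$. So we can choose $n_2<n_3<\cdots$ such that Theorem 3 couples the sum of the $\xi_i^{(j)}$ over $n_j<i\le n_{j+1}$ with an error whose norm $Y_j$ satisfies $EY_j\le2^{-j}$.

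The Gaussian counterpart of $\xi_i^{(j)}$ has the form $((1+n|t|)\ell_n)^{-1/j}1\{i\le n\}B_i(t)$, and this defines $B_i$. Use independent couplings on different blocks, and any coupling for $i\le n_2$.

For any $j_0\ge2$, the terms with $i\le n_{j_0}$ contribute an a.s. bounded amount to $\Delta_n(t)$. The others contribute at most $((1+n|t|)\ell_n)^{1/j_0}\sum_jY_j$, and $\sum_jY_j<\infty$ a.s. □

**PROPOSITION 7.** Let $k\in\mathbb N$, and let $u_j\in[2^{-j},1]$ for $j$ in an infinite set of positive integers.

(a) If $\sum u_j^kj^{d-1}<\infty$, then a.s., for all large such $j$, no box $[0,t]$ with $2^j|t|\le u_j$ contains $k$ of $X_1,\dots,X_{2^j}$.

(b) If the series diverges and its terms tend to zero, then a.s., for infinitely many $j$, some box with $t\in(0,1/2]^d$ and $2^j|t|=u_j$ contains $k$ of them.

(c) For every Kiefer process and every $\theta\in(0,1/2)$,
$$\sup_{t:\,n|t|\le1}|K(n,t)|/(n|t|)^\theta=O((\log\log n)^{1/2})\quad\text{a.s.}$$

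PROOF. (a) The variable $|X_1\vee\dots\vee X_k|^k$ is a product of $d$ independent uniform variables. A union bound over $k$-tuples shows that the event in question has probability at most $Cu_j^kj^{d-1}$.

(b) Consider the cells $\prod_i(2^{-a_i-1},2^{-a_i}]$ with $a\in\mathbb N^d$ and $\sum a_i=\lceil\log_2(2^j/u_j)\rceil$. They are disjoint and their number is of order $j^{d-1}$. For large $j$ each lies in a box of the required kind.

A given cell receives at least $k$ of the $X_i$, $2^{j-1}<i\le2^j$, with probability of order $u_j^k$. Two given cells both do so with probability $O(u_j^{2k})$. By Bonferroni's inequality, for large $j$ some cell does so with probability at least $cu_j^kj^{d-1}$. These events are independent for different $j$, so the Borel-Cantelli lemma applies.

(c) In law, $K(n,t)=Z(n,t)-|t|Z(n,1,\dots,1)$ for a Brownian sheet $Z$. Let $a_1,\dots,a_d\ge0$ be integers and put $s=\sum a_i-j$. By scaling, the supremum of $|K(n,t)|$ over $n\le2^j$ and $t_i\le2^{-a_i}$ exceeds $x2^{-s/2}$ with probability at most $Ce^{-cx^2}$.

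Given $j$ and $s$, there are at most $(j+|s|+2)^{d-1}$ choices of $a$. By the Borel-Cantelli lemma, a.s. all these suprema are at most a random constant times $2^{-s/2}(\log(j+|s|+2))^{1/2}$. If $2^{j-1}<n\le2^j$, $2^{-a_i-1}<t_i\le2^{-a_i}$ and $n|t|\le1$, then $n|t|$ is of order $2^{-s}$ and $s\ge-d-1$. Since $\theta<1/2$, the assertion follows. □

We turn to (1.3). From now on $j$ is determined by $2^{j-1}<n\le2^j$. As in [9], put $\phi(\sigma)=\sigma/q(\sigma)^{1/\gamma}$. This function is bounded on $(0,1]$ and non-decreasing near zero, and

$$b_nq(\sigma)\asymp\big(n\sigma(\log j)^{\alpha/\gamma}/\phi(\sigma)\big)^\gamma.\tag{2.11}$$

For $a>0$ the sequence $y_j(a)=\phi(2^{-aj})/(\log j)^{\alpha/\gamma}$ is ultimately non-increasing. Comparison of sum and integral shows that

$$J_{d,k,\alpha}(q)<\infty\iff\sum_jy_j(a)^kj^{d-1}<\infty.\tag{2.12}$$

*The convergent case.* Use the construction of Proposition 6 and write $y_j=y_j(1/2)$. By monotonicity and (2.12), $y_j^kj^d\to0$. For large $n$, (2.11) gives $b_nq(|t|)\ge c(n|t|)^\gamma$ for all $t$, and

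$$b_nq(|t|)\ge c\,(n|t|/y_j)^\gamma\ge c\,(n|t|\,j^{1/k})^\gamma\qquad\text{if }|t|\le2^{-j/2}.\tag{2.13}$$

Put $\eta=1/(2k)$. On the range $n|t|\ge j^{-\eta}$ these bounds imply
$$b_nq(|t|)\ge c\,((1+n|t|)j^\eta)^{\gamma/2}.$$
By Proposition 6 with $\varepsilon<\eta\gamma/2$, the ratio in (1.3) tends to zero uniformly on this range.

On the range $n|t|<j^{-\eta}$, (2.13) and Proposition 7(c) give

$$\frac{n|t|+|K(n,t)|}{b_nq(|t|)}=O\big((\log j)^{1/2}j^{-\gamma/k}\big)\quad\text{a.s.},$$

uniformly in $t$. It remains to treat $nF_n(t)/(b_nq(|t|))$ on this range.

Apply Proposition 7(a) with $u_j=2j^{-\eta}$ and an integer $M>d/\eta$ in place of $k$. It shows that a.s., for large $n$,

$$nF_n(t)\le M\quad\text{whenever } n|t|<j^{-\eta}.\tag{2.14}$$

Apply it again with $u_j=L(y_j+2^{-j})$, where $L\ge1$. Eventually every $t$ with $nF_n(t)\ge k$ has $n|t|\ge Ly_j/2$. For such $t$ in the present range, (2.13) gives $b_nq(|t|)\ge cL^\gamma$. Since $L$ is arbitrary, (1.3) follows. Points with $F_n(t)=0$ contribute nothing to this last term, which gives the assertion for $k=1$.

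*The divergent case.* Now write $y_j=y_j(2)$. For $0<\varepsilon<1$ put $u_j=\varepsilon\min(y_j,j^{-d/k})$.

We have $\sum u_j^kj^{d-1}=\infty$. This follows from (2.12) if $y_j<j^{-d/k}$ for all large $j$. Otherwise, by monotonicity, infinitely many of the ranges $[j/2,j]$ contribute at least a fixed positive amount. The series still diverges after the $j$ with $u_j<2^{-j}$ are discarded.

By Proposition 7(b), for infinitely many $n=2^j$ there is a $t$ with $nF_n(t)\ge k$, $n|t|=u_j$ and $|t|\ge2^{-2j}$. Whatever the construction, Proposition 7(c) gives $|\Delta_n(t)|\ge k-o(1)$ at these points. By (2.11),
$$b_nq(|t|)\le C(u_j/y_j)^\gamma\le C\varepsilon^\gamma.$$
So the limsup is a.s. at least $c\varepsilon^{-\gamma}$, and $\varepsilon$ is arbitrary. □

**PROOF OF COROLLARY 2.** Let $\mu(dt)=dt/|t|$. Its image under $t\mapsto|t|$ is $(\log(1/\sigma))^{d-1}d\sigma/((d-1)!\,\sigma)$, and

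$$\Omega_n\asymp(\log j)^{-\alpha r}\int\Big(\frac{|\Delta_n(t)|}{(n|t|)^\gamma}\Big)^r(\log(e/|t|))^{-\nu r}\,\mu(dt).\tag{2.15}$$

Suppose $\nu>\nu_0$, and let $\eta\in(0,\gamma)$ be small. On the range $n|t|\ge j^{-\eta}$, Proposition 6 gives
$$|\Delta_n(t)|/(n|t|)^\gamma\le Cj^{2\eta}(1+n|t|)^{\eta-\gamma}.$$
This range contributes $O(j^{2\eta r+d-1-\nu r}\log j)=o(1)$.

On the range $n|t|<j^{-\eta}$, use Proposition 7(c) with $\theta\in(\gamma,1/2)$. The terms $n|t|$ and $K(n,t)$ contribute $O((\log j)^{r/2}j^{d-1-\nu r})=o(1)$.

For the remaining term, (2.14) holds with this $\eta$ and a suitable $M$, so that $(nF_n(t))^r\le M^r\sum_{i\le n}1\{X_i\le t\}$ on this range. Also $\int_{t\ge x}|t|^{-\gamma r}\mu(dt)\le C|x|^{-\gamma r}$. Hence the term $nF_n(t)$ contributes at most

$$Cj^{-\nu r}\sum_{i\le n:\ n|X_i|\le1}(n|X_i|)^{-\gamma r}.\tag{2.16}$$

By Proposition 7(a), eventually $n|X_i|\ge j^{-d-\eta}$ for all $i\le n$. By Chernoff's bound and the Borel-Cantelli lemma along $2^j$, eventually, for every dyadic $u\in[j^{-d-\eta},1]$, at most $C(uj^{d-1}+\log j)$ indices $i\le n$ have $n|X_i|\le u$. Summing over these $u$ bounds (2.16) by
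$$C(\log j)^2j^{-\nu r}\big(j^{d-1}+j^{(d+\eta)\gamma r}\big).$$
This tends to zero for small $\eta$, so $\Omega_n\to0$ a.s.

Next suppose $\nu<d\gamma$. Proposition 7(b), with $k=1$ and $u_j=j^{-d}$, gives for infinitely many $n=2^j$ a point $t\in(0,1/2]^d$ with $F_n(t)>0$ and $n|t|=j^{-d}$. The set $\prod_i[t_i,2t_i]$ has $\mu$-measure $(\log2)^d$. By Proposition 7(c), $|\Delta_n|\ge1/2$ on it when $j$ is large. Along these $n$, (2.15) gives
$$\Omega_n\ge c(\log j)^{-\alpha r}j^{(d\gamma-\nu)r}\to\infty.$$

Finally suppose $\nu<(d-1)/r$. Since $nF_n(t)$ is an integer,
$$|\Delta_n(t)|\ge\operatorname{dist}(n|t|+K(n,t),\mathbb Z).$$
Let $\zeta_n\in[0,1]$ be the $\mu$-average of the $r$-th power of this distance over $\{1\le n|t|\le2\}$, a set of $\mu$-measure of order $j^{d-1}$. For $n\ge4$ the variance of $K(n,t)$ on this set lies in $[1/2,2]$, so $E\zeta_n\ge c>0$. By Fatou's lemma and the Hewitt-Savage zero-one law, $\limsup\zeta_n\ge c$ a.s. By (2.15),
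$$\Omega_n\ge c\,\zeta_n(\log j)^{-\alpha r}j^{d-1-\nu r},$$
so $\limsup\Omega_n=\infty$ a.s. □
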